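# Bayes-Optimal Matrix Completion in Linear Time from Preferential Attachment Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Meka, Jain and Dhillon conjectured that a cascade starting from a few rows completes a low-rank matrix optimally when the samples come from preferential attachment. We prove an exact optimality theorem of this kind for noisy data with a bounded average number of samples per row. The matrix is $n\times n$, its latent vectors are drawn independently from a known compactly supported prior, and each edge of a preferential attachment graph reveals one of finitely many ratings. The rating probabilities are known bilinear functions of the latent vectors, bounded away from zero, and the arrival order is known. For every fixed model of this kind, every $m\ge2$ edges per arrival, every degree exponent above 2 and every $\varepsilon>0$, a linear-time algorithm comes asymptotically within $\varepsilon$ of the Bayes-optimal squared error. No side information or lower bound on the signal strength is needed, though the constant in the running time may be very large. The degree exponent does not explain the result. For every exponent above 3, we give a model that is statistically solvable on Chung-Lu-Vu graphs of the same exponent and mean degree, but in which low-degree polynomials learn nothing.

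## 1 Introduction

Noisy matrix completion asks for the best prediction of the missing entries from the observed ones. Given a prior, the best prediction is the posterior mean, and the question is whether it can be computed. Under uniform sampling, many low-rank models are believed to have a *hard phase*, in which the data carry information that no efficient algorithm can extract [5, 14].

Meka, Jain and Dhillon [16] observed that real sampling graphs are far from uniform. Their algorithm ICMC solves for a few rows and spreads the solution through the graph. They conjectured that on preferential attachment graphs it needs only a constant factor more noiseless samples than any method. We ask the sharp form of their question: under preferential attachment, does efficiency cost anything at all, even with noise? We make three assumptions.

**A1** The *labels* $x_1,\dots,x_n\in\mathbb R^k$ are i.i.d. from a compactly supported law $\mu$. The ratings form a finite set $\mathcal Z$ with an involution $z\mapsto\bar z$, possibly the identity. There are matrices $A_z$ with $A_{\bar z}=A_z^T$ such that, on the support of $\mu$,
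$$x^TA_zy\ge p_0>0,\qquad \sum_z x^TA_zy=1 .$$
The unknown matrices are $M^z_{ij}=x_i^TA_zx_j$, each of rank at most $k$.

**A2** The sampling graph is a preferential attachment graph with $m\ge2$ edges per arrival and offset $\delta>-m$, independent of the labels. Given the labels, each edge $ij$ independently reveals a rating $Z_{ij}=\bar Z_{ji}$, equal to $z$ with probability $M^z_{ij}$.

**A3** The parameters $\mu,(A_z),m,\delta$ are fixed as $n\to\infty$. They and the arrival order are known.

Assumption A1 allows continuous factors, such as one-bit ratings of mean $\langle x_i,x_j\rangle/2$ for unit vectors (append a constant coordinate). It allows every model with finitely many types and positive rating probabilities. It also allows separate row and column factors $x_i,y_i$ when entries $(i,j)$ and $(j,i)$ are sampled together: use the label $x_i\otimes y_i$.

Our main contributions, the first two under A1–A3, are:

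- We show that the optimal squared error converges, and that a linear-time algorithm attains it to within any fixed $\varepsilon$ (Theorem 3.1). There is thus no hard phase for any model in the class.
- We show that on the limiting tree, arbitrarily weak hints that cover the recoverable directions are worth as much as the true labels of all distant vertices (Theorem 4.1). The algorithm produces such hints from the data.
- We separate preferential attachment from static graphs with the same exponent $\beta>3$ and the same mean degree (Theorem 6.1).

We do not settle the literal conjectures of [16], which concern exact noiseless recovery by ICMC.

## 2 Previous Work and Preliminaries

For incoherent matrices and uniform samples, the optimal order of the sample size for exact recovery is now known [10, 18]. The Bayes error of symmetric low-rank estimation is known in dense regimes [13]. With bounded degrees, efficient Bayes-optimal recovery is known for two symmetric communities [17, 19], and for more communities when the signal is strong enough [8]. These proofs show that belief propagation has a unique informative fixed point. For four or more communities, Gu and Polyanskiy [8] exhibit parameters where weak side information is strictly worse than knowing the distant labels. The analogue of Theorem 4.1 therefore fails on Poisson trees.

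On preferential attachment graphs, earlier work treats threshold cascades from the oldest vertices [6], message passing when communities influence attachment [9], and the ferromagnetic Ising model [11]. We know of no earlier Bayes-optimality theorem for completion from such samples.

We borrow several ideas. The cascade is from [16]. A decoding wave that removes a hard phase is the principle of spatial coupling [12], where the graph is designed for that purpose. Comparing a solution with its own translates is the sliding method [2]. Our order on experiments is a squared-error form of the less-noisy order [15], and channel comparisons on trees are used in [8, 19]. Refining a rough estimate by local belief propagation follows [17].

### 2.1 Random Graph Models

The preferential attachment graph $G_n$ [1] starts with vertices $1,2$ joined by $m$ edges. Each later vertex adds $m$ edges one at a time. The head of each is an earlier vertex, chosen proportionally to its current degree plus $\delta$. The degree exponent is $3+\delta/m$. Write $d_t(v)$ for the degree in $G_t$, and $\chi=(m+\delta)/(2m+\delta)$. We use two standard descriptions.

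*Copying.* The weight of a vertex is $m+\delta$ plus the number of non-initial edges it has received. So each edge makes an independent choice. With a deterministic probability, at least $\chi$, it picks a uniform earlier vertex. Otherwise it copies the head of a uniform earlier non-initial edge.

*Urn.* Fix $t\le s$ and condition on $G_s$. The later edges that land in $[t]$ follow a Pólya urn. Their heads are therefore i.i.d. with probabilities proportional to $\omega_v$, given independent variables $\omega_v\sim\mathrm{Gamma}(d_s(v)+\delta)$. The weights and draws are independent of which edges land in $[t]$ and of the heads of the other edges.

The *Pólya-point tree* has vertices of three types: root, older and younger. Each vertex has a position $u\in(0,1]$ and an independent strength $\Gamma\sim\mathrm{Gamma}(\alpha)$. Here $\alpha=m+\delta+1$ for the older type and $\alpha=m+\delta$ otherwise. Below, $U$ denotes a fresh uniform variable on $[0,1]$.

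- The root has position $U^{m/(2m+\delta)}$.
- A vertex at $u$ has $m$ older children, or $m-1$ if its type is younger, at independent positions $uU^{m/(m+\delta)}$.
- Its younger children form a Poisson process of intensity $\Gamma/u$ on $(u,1]$.

**Theorem 2.1** ([3]; [7, Theorem 1.5]) *For every $r$, the empirical law of the radius-$r$ balls of $G_n$, with vertex $i$ marked by $(i/n)^{m/(2m+\delta)}$, converges in probability to the law of the first $r$ levels of this tree.*

Given the tree and its positions, Bayes' rule shows that the variables $\Gamma_v/u_v$ are independent with laws $\mathrm{Gamma}(\deg v+\delta)$.

### 2.2 Posterior Means

Let $\mathcal X$ be the convex hull of the support of $\mu$. Put $R=\max_{x\in\mathcal X}|x|$, $\bar x=\mathsf Ex$ and $\Sigma=\mathsf Exx^T$. Restrict to the span of $\mathcal X$ and project away the common kernel of the $A_z$. We may then assume that this kernel is zero and that
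$$\Sigma\succ0,\qquad B:=\sum_zA_z\Sigma A_z^T\succ0 .$$

On a tree, the posterior mean $b_v$ of $x_v$ given the data in its subtree satisfies
$$b_v=\frac{\int xL(x)\,d\mu}{\int L(x)\,d\mu},\qquad L(x)=\prod_{c\text{ child of }v}x^TA_{Z_{vc}}b_c. \tag{2.1}$$

Let $b^{(r)}$ be the posterior mean of the root label given the tree, all ratings, and all labels at depth at least $r$. This bounded backward martingale converges to the *wired mean* $b^*$. Wired means of subtrees are defined in the same way, and satisfy (2.1) by continuity. Define
$$W=\mathsf E\,b^*b^{*T},\qquad S=\operatorname{range}W,\qquad \rho=\dim S,$$
$$\mathcal R(H)=\sum_z\big[\operatorname{tr}(A_z\Sigma A_z^T\Sigma)-\operatorname{tr}(A_zHA_z^TH)\big].$$
The function $\mathcal R$ is nonincreasing on positive semidefinite matrices. The *risk* of an estimator is $n^{-2}\sum_{i,j,z}\mathsf E(\hat M^z_{ij}-M^z_{ij})^2$.

**Lemma 2.2** *Every estimator has risk at least $\mathcal R(W)-o(1)$.*

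**Proof** By Theorem 2.1, the radius-$r$ balls around uniform $i,j$ are asymptotically independent disjoint trees. Reveal all labels at distance at least $r$ from both vertices. The posterior mean of $M^z_{ij}$ becomes $b_i^{(r)T}A_zb_j^{(r)}$, whose risk tends to $\mathcal R(\mathsf E\,b^{(r)}b^{(r)T})$. Let $r\to\infty$. $\square$

## 3 Matrix Completion from a Cascade in Time

**Theorem 3.1** *Assume A1–A3. The Bayes risk converges to $\mathcal R(W)$. For every $\varepsilon>0$ there is a randomized algorithm that uses $O(n)$ operations and outputs $b_1,\dots,b_n\in\mathbb R^k$ with*
$$\limsup_{n\to\infty}\frac1{n^2}\sum_{i,j,z}\mathsf E\Big(b_i^TA_zb_j-\mathsf E[M^z_{ij}\mid\text{data}]\Big)^2\le\varepsilon .$$

The algorithm contains finitely many constants that depend on the model and on $\varepsilon$. We prove that they exist and do not bound them.

The algorithm processes prefixes of the graph of doubling size. Rough estimates on one prefix, together with later arrivals, give independent hints about the next prefix. Belief propagation amplifies those hints.

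**Colorings.** Partition $\mathcal X$ into finitely many small cells, indexed by a set $\mathcal E$ of colors. The *profile* of a coloring $e:[t']\to\mathcal E$ is the matrix $G(e)$ with rows
$$G_a=\frac1{t'}\sum_{v:e(v)=a}x_v .$$
The algorithm does not know the profile. Profiles lie in the compact set $\mathcal P$ of matrices with rows $p_ac_a$, where $p$ is a probability vector and $c_a\in\mathcal X$.

For $\sigma\in\mathcal P$, a *$\sigma$-hint* about a label $x$ is a triple $(z,z',a)$ drawn with probability
$$x^TA_z\Sigma A_{z'}\sigma_a. \tag{3.1}$$
Each hint contributes this factor to $L(x)$ in (2.1).

**Stages.** A *$\theta$-stage* is a triple $(t',t,T)$ with $\theta t\le t'\le t$ and $(1+\theta)t\le T\le2t$. A *probe* is a vertex $w\in(t,T]$ whose first two edges go to $v,v'\in[t]$. An endpoint $v$ is *kept* if $v\le t'$ and a fresh coin of bias $(m+\delta)/(d_t(v)+\delta)$ succeeds. Put
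$$\kappa=\frac{\theta^3\chi^2}{20(2m+\delta)},\qquad N=\lfloor\kappa(2m+\delta)t\rfloor .$$
Given a coloring $e$ of $[t']$, we use probes in two ways.

- Each of the first $N$ probes with $v'$ kept gives $v$ the hint $(Z_{vw},Z_{wv'},e(v'))$.
- The first $N$ probes with both ends kept give the *agreement matrix*. Its $(a,a')$ entry is the fraction with $e(v)=a$, $e(v')=a'$ and $Z_{vw}=Z_{v'w}$.

If there are too few probes, the stage returns $\bar x$ at every vertex.

**Local rules.** A ball is *$\Delta$-tame* if it induces a tree and all its vertices have degree at most $\Delta$, where $\Delta\ge2$. The *rule* $(\sigma,r,\Delta)$ examines the radius-$r$ ball of $i$ in $G_t$. If the ball is tame and has at most $\Delta$ hints per vertex, the rule returns the posterior mean of $x_i$ given the ball, treating the hints as $\sigma$-hints. Otherwise, or if a hint has probability zero, it returns $\bar x$. A rule is thus a finite lookup table.

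---

$\mathsf{Cascade}$, with constants $\theta_0,\theta_1,t_{\min}$ and three finite lists of rules (first, middle, last):

1. Put $t_0=\lfloor n/(1+\theta_0)^2\rfloor$. Put $t_j=\lfloor t_0/2^j\rfloor$ for $j\le J$, where $J$ is the last index with $t_J\ge t_{\min}$. Put $t_{J+1}=\lceil\theta_1t_J\rceil$, $T_0=\lceil(1+\theta_0)t_0\rceil$, and $T_j=2t_j$ for $1\le j\le J$.
2. For every *seed* coloring of $[t_{J+1}]$, start with it as the only candidate. For $j=J,\dots,0$:
   - (a) Collect the probes of the stage $(t_{j+1},t_j,T_j)$. Use $\theta=\theta_1$ if $j=J$, $\theta=\theta_0$ if $j=0$, and $\theta=1/3$ otherwise.
   - (b) Select the candidate whose agreement matrix has the largest $\rho$-th singular value, and form hints from it.
   - (c) Apply each rule of the relevant list, obtaining an output $(b_i)_{i\le t_j}$.
   - (d) For each output, color $i$ by the cell of $b_i$. These colorings are the next candidates.
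3. Among all outputs with $j=0$, choose one by Lemma 5.4, using the arrivals in $(T_0,n]$. Set $b_i=\bar x$ for $i>t_0$.

---

Since $t_J<2t_{\min}$, the number of seeds is bounded. Stage $j$ costs $O(t_j)$, so the total cost is $O(n)$.

## 4 Information Cascading in the Pólya-Point Tree

Give each tree vertex $\mathrm{Poisson}(\kappa\Gamma/u)$ independent $\sigma$-hints. The *free mean* $b^\circ$ is the limit, as $r\to\infty$, of the posterior mean given the tree and the ratings and hints down to depth $r$. It exists by martingale convergence. Free means satisfy (2.1) with the hint factors included.

**Theorem 4.1** *Let $\kappa>0$, and suppose the span of the rows of $\sigma\in\mathcal P$ contains $S$. Then $\mathsf E\,b^\circ b^{\circ T}\succeq W$.*

The proof uses self-similarity: the part of the tree with positions at most $c$ is a rescaled copy of the whole. We show that hints always pay for a fixed increase in $c$.

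An *experiment* $E$ is a random observation whose law depends on a label $x$. Let $\operatorname{mmse}_P(g\mid E)$ be the least mean squared error in estimating $g(x)$ from $E$ when $x\sim P$. Define
$$D(E,E')=\sup_{P,\ |g|\le1}\big[\operatorname{mmse}_P(g\mid E)-\operatorname{mmse}_P(g\mid E')\big]\in[0,1].$$
We say that $E$ *dominates* $E'$ if $D(E,E')=0$. For a random $b\in\mathcal X$, the experiment $\operatorname{Edge}(b)$ draws $b$ independently of $x$, draws $z$ with probability $x^TA_zb$, and reveals both.

**Lemma 4.2** *(a) For products of conditionally independent experiments, $D(\bigotimes E_i,\bigotimes E_i')\le\sum_i D(E_i,E_i')$.*

*(b) If $b,b'$ are the posterior means from $E,E'$ under the prior $\mu$, then $D(\operatorname{Edge}(b),\operatorname{Edge}(b'))\le D(E,E')$.*

**Proof** (a) Replace one factor at a time. Conditioning on the other factors only changes $P$.

(b) Draw $y\sim\mu$ and a rating $Z$ between $x$ and $y$, and apply $E$ to $y$. The output of $E$ is independent of $x$, and given it, $Z$ has law $x^TA_zb$. So $(Z,E)$ is equivalent to $\operatorname{Edge}(b)$.

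Put $g_z(y)=\mathsf E[g(x)\mid y,Z=z]$, and let $P_z$ be the law of $y$ given $Z=z$. The least error from $(Z,E)$ is
$$\mathsf E\big(g(x)-g_Z(y)\big)^2+\mathsf E\operatorname{mmse}_{P_Z}(g_Z\mid E).$$
Only the second term depends on $E$, and $|g_z|\le1$. $\square$

Let $V=\operatorname{span}\{A_zb:b\in S,\ z\in\mathcal Z\}$.

**Lemma 4.3** *For every type and almost every position, the wired mean lies in $S$ almost surely. Moreover $V=\operatorname{span}\{A_z\Sigma h:h\in V,\ z\in\mathcal Z\}$.*

**Proof** For the root, the first claim follows from the definition of $S$. At a given position, the older and root types differ only in the law of $\Gamma$, so their subtree laws are mutually absolutely continuous. This proves the claim for the older type. It also shows that the support of the wired mean of an older child of the root spans $S$, since both positions have positive density on $(0,1)$.

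A depth-$r$ posterior mean that uses only some branches of the root is a conditional expectation of $b^{(r)}$. Its component orthogonal to $S$ therefore tends to zero in $L^2$. Deleting one older branch proves the claim for the younger type. Keeping only one older branch, with wired mean $b$, shows that
$$\Sigma A_Zb/(\bar x^TA_Zb)\in S .$$
Every rating has positive probability given $b$, so $\Sigma V\subseteq S$.

Hence $V'=\operatorname{span}\{A_z\Sigma h: h\in V,\ z\in\mathcal Z\}$ is contained in $V$. Suppose $h\in V$ is orthogonal to $V'$ in the inner product defined by $\Sigma$. The vector $h'=A_z^T\Sigma h$ lies in $V$, so
$$0=h^T\Sigma A_z\Sigma h'=h'^T\Sigma h' .$$
Thus $A_z^T\Sigma h=0$ for every $z$, and $h=0$. $\square$

**Lemma 4.4** *Under the hypothesis of Theorem 4.1, there is $K$ such that $K$ independent $\sigma$-hints dominate $\operatorname{Edge}(b)$ for every random $b\in S\cap\mathcal X$.*

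**Proof** It suffices to treat a fixed $b$. Let $f(z)$ be an estimator. After subtracting a constant, it has minimum $0$ and maximum $F$. Given $x$, its mean is $x^Th$, where $h=\sum_zf(z)A_zb\in V$ and $|h|\le CF$. Its variance is at least $p_0F^2/2$.

By Lemma 4.3, the span of the vectors $A_z\Sigma A_{z'}\sigma_a$ contains $V$. By (3.1), some function of one hint has mean $x^Th$ for every $x$ and is bounded by $C'F$, where $C'$ depends only on $\sigma$ and the model. Average this function over $K\ge2C'^2/p_0$ hints. For every $x$, the average has the same mean as $f$ and no larger variance. $\square$

**Lemma 4.5** *Let $H$ and $H'$ have the mixed Poisson laws with means $s\Gamma$ and $s'\Gamma$, where $\Gamma\sim\mathrm{Gamma}(a)$ and $a>0$. If $1+1/s'\ge(1+1/s)^{3L}$ for an integer $L\ge1$, they can be coupled so that $H\ge LH'$.*

**Proof** Put $\psi=\log(1+1/s)$ and $\psi'=\log(1+1/s')$. By its generating function, $H$ is the sum of the points of a Poisson process on the positive integers with intensity $ae^{-\psi i}/i$ at $i$. The same holds for $H'$ with $\psi'$. For $j\ge1$,
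$$\sum_{i\ge Lj}\frac{e^{-\psi i}}i\ \ge\ \int_{Lj\psi}^\infty\frac{e^{-y}}y\,dy\ \ge\ e^{-j\psi'}\log3+\int_{j\psi'}^\infty\frac{e^{-y}}y\,dy\ \ge\ \sum_{i\ge j}\frac{e^{-\psi'i}}i .$$
Generate both processes from one unit-rate process by inverting their tail intensities. Each point of the second then has its own partner in the first, at least $L$ times as large. $\square$

**Proof of Theorem 4.1** Consider a vertex of type $\tau$ at position $u$. Let $\mathsf W(\tau,u)$ be the experiment that reveals the types, positions, ratings and wired means of its children. Let $\mathsf F(\tau,u)$ reveal the same with free means, together with the vertex's own hints. Given the types, positions and hint count, both are products of edge experiments and hints. By (2.1), their posterior means under $\mu$ are the wired and free means.

We prove the following statement for $c=1$:
$$\mathsf F(\tau,u)\text{ dominates }\mathsf W(\tau,u/c)\quad\text{for all }\tau\text{ and }0<u\le c. \tag{4.1}$$
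Taking $P=\mu$ and $g$ linear, and averaging over the root position, then gives the theorem.

Statement (4.1) is vacuous for $c=0$. Define $\eta>0$ by $1+1/\eta=(1+1/\kappa)^{6K}$. We assume (4.1) for $c$ and prove it for $c'=\min(1,c+\eta)$. Fix $u\le c'$, and put $\hat u=\max(c,u)$.

*Matching the younger children.* In $\mathsf F(\tau,u)$, discard the younger children beyond $\hat u$. If $u<c$, dividing the remaining positions by $c$ gives intensity $\Gamma c/u$ on $(u/c,1]$.

The younger children in the target $\mathsf W(\tau,u/c')$ have intensity $\Gamma c'/u$ on $(u/c',1]$. They therefore split into a *matched* process, with the law just described, and *extra* children of total intensity $\Gamma(c'-\hat u)/u$. If $u\ge c$, the matched process is empty.

Couple the matched processes to be equal. By (4.1) for $c$ and Lemma 4.2(b), each retained free edge dominates its matched wired edge.

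*Paying for the extra children.* Condition on the matched process, and let $d$ be its size. In both experiments, $\Gamma/u$ now has the law of $\mathrm{Gamma}(\alpha+d)/\hat u$. The number $H$ of hints and the number $H'$ of extra children are thus mixed Poisson, with
$$s=\kappa/\hat u,\qquad s'=(c'-\hat u)/\hat u\le\eta/\hat u .$$
Since $\hat u\le1$, convexity gives $(1+\hat u/\kappa)^{6K}\le1+\hat u/\eta$. Lemma 4.5 gives a coupling with $H\ge2KH'$; the case $s'=0$ is trivial. By Lemmas 4.3 and 4.4, $KH'$ of the hints dominate the extra edges.

*The older children.* Couple their positions using the same uniform variables, independently of the above. If $H\ge2Km$, at least $Km$ hints remain, and they dominate all the older wired edges. Otherwise we compare the older edges by Lemma 4.2(b).

For $y\le c'$, define the nondecreasing function
$$\phi(y)=\sup_{\tau,\ u\le y}D\big(\mathsf F(\tau,u),\mathsf W(\tau,u/c')\big).$$
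All the coupled variables are independent of the label. Applying Lemma 4.2(a) conditionally on them and averaging gives
$$D\big(\mathsf F(\tau,u),\mathsf W(\tau,u/c')\big)\le m\Pr[H<2Km]\ \mathsf E\,\phi\big(uU^{m/(m+\delta)}\big). \tag{4.2}$$

Unconditionally $H\sim\mathrm{Poisson}(\kappa\Gamma/u)$, so $\Pr[H<2Km]\to0$ as $u\to0$. For small $y$, (4.2) gives $\phi(y)\le\phi(y)/2$, and hence $\phi(y)=0$.

Choose $\nu>1$ with $m\Pr[\nu U^{m/(m+\delta)}>1]\le1/2$. If $\phi(y)=0$ and $y'=\min(c',\nu y)$, then (4.2) gives $\phi(y')\le\phi(y')/2$. Finitely many repetitions give $\phi(c')=0$, which is (4.1) for $c'$. After $\lceil1/\eta\rceil$ steps we reach $c=1$. $\square$

## 5 Information Cascading in the Sampling Graph

The algorithm has about $\log n$ stages, so we must show that errors do not accumulate. *Ideal hints* on $G_t$ are generated independently at each vertex: $v$ receives $\mathrm{Poisson}(\kappa\omega_v)$ $\sigma$-hints, where $\omega_v\sim\mathrm{Gamma}(d_t(v)+\delta)$. By the remark after Theorem 2.1, they correspond to the hints of Section 4.

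**Lemma 5.1** *Let $f$ be a bounded function of a radius-$r$ ball with its labels, ratings and ideal hints. Suppose $f$ depends only on the root label when the ball is not $\Delta$-tame. For each $\eta>0$, its average over $G_t$ is within $\eta$ of its tree expectation with probability $1-e^{-\Omega(t)}$.*

**Proof** The expectation converges by Theorem 2.1. Generate the system from $O(t)$ independent variables: the copying choices, the labels, one variable per edge for its rating, and one per vertex for its hints.

Changing a copying choice moves some edge heads from one vertex $v$ to another vertex $v'$. If $f$ changes at $i$, then in one of the two graphs the ball of $i$ is tame and contains $v$ or $v'$. There are $O(\Delta^{r+1})$ such $i$. The same bound holds for the other variables, so McDiarmid's inequality applies. $\square$

**Lemma 5.2** *Fix $\theta,\varepsilon>0$ and a compact set $\mathcal K\subseteq\mathcal P$ of matrices whose row spans contain $S$. There are a finite list of rules and a neighborhood $\mathcal N$ of $\mathcal K$ with the following property. In a $\theta$-stage, let $e$ be any coloring of $[t']$ determined by the history up to time $t$, including the labels. With probability $1-O(t^{-1/2})$:*

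*(a) the agreement matrix is $G(e)BG(e)^T+O(t^{-1/4})$;*

*(b) if $G(e)\in\mathcal N$, then for some rule both $\frac1t\sum_i x_ib_i^T$ and $\frac1t\sum_i b_ib_i^T$ are within $\varepsilon$, in operator norm, of one matrix $W'\succeq W$.*

**Proof** For $\sigma\in\mathcal K$, Theorem 4.1 gives $W_\sigma=\mathsf E\,b^\circ b^{\circ T}\succeq W$. Choose $r$ and then $\Delta$ so that the output $b$ of the rule $(\sigma,r,\Delta)$ on the tree has $\mathsf E\,xb^T=\mathsf E\,bb^T$ within $\varepsilon/3$ of $W_\sigma$. Take an open ball about $\sigma$ whose radius $\eta_\sigma$ is a small enough multiple of $\varepsilon/\Delta^{r+1}$. A finite subcover of $\mathcal K$ defines the list and $\mathcal N$.

Condition on the history and use the urn description. By Chebyshev's inequality, outside probability $O(t^{-1/2})$,
$$\sum_{v\le t}\omega_v=(2m+\delta)t+O(t^{3/4}),\qquad \sum_{e(v)=a}\Big(\frac{\omega_v}{d_t(v)+\delta}-1\Big)(1,x_v)=O(t^{3/4})$$
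for all colors $a$. Given such $\omega$, an endpoint is kept with probability at least $\theta\chi-o(1)$. For a kept endpoint $v$, the vectors $\mathsf E[x_v\mathbf 1_{e(v)=a}]$ form a matrix $\tilde G=G(e)+O(t^{-1/4})$.

For large $t$, the set $[t]$ holds at least a third of the total weight until time $2t$. Each arrival is thus a probe with conditional probability at least $1/9$. So there are $N$ probes of each kind, except with exponentially small probability.

The labels of the probes are fresh. Given $\omega$, the agreement matrix is therefore an average of independent terms with mean $\tilde GB\tilde G^T$, which proves (a). Likewise the $N$ hints are independent $\tilde G$-hints, sent to vertices chosen proportionally to $\omega$.

Suppose $G(e)$ lies in the ball about a listed $\sigma$. Replace $N$ by a Poisson variable of mean $\kappa\sum_v\omega_v$, and couple each hint optimally with a $\sigma$-hint. This produces ideal hints. Outside probability $O(t^{-1/2})$, it changes at most $C\eta_\sigma t+O(t^{3/4})$ hints, with $C$ independent of $\sigma$. Each change affects at most $\Delta^{r+1}$ outputs. Lemma 5.1, applied to the ideal hints for each listed $\sigma$, proves (b). $\square$

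Lemma 5.2 alone would allow the profiles to drift away from $S$ over many stages. The next lemma excludes this, because the data carry no information in those directions.

**Lemma 5.3** *For every $\eta>0$ there is $c>0$ such that the following holds for large $t$. Consider at most $e^{ct}$ colorings of $[t]$, each a function of the data up to time $2t$ and of independent coins. With probability at least $1-e^{-ct}$, every row of each of their profiles is within $\eta$ of $S$.*

**Proof** In $G_{2t}$, put $f(i)=\operatorname{dist}(b_i^{(r)},S)$ if the radius-$r$ ball of $i$ is tame, and $f(i)=R$ otherwise. Since $b^*\in S$, we can choose $r,\Delta$ so that the tree expectation of $f$ is below $\eta/8$. By Lemma 5.1, $\sum_if(i)\le\eta t/2$ except with exponentially small probability.

Greedily divide the vertices with tame balls into $Q=\Delta^{2r+1}$ classes, with disjoint balls within each class. For one class, condition on the data, the coins, and all labels outside the interiors of its balls. The colorings are now fixed, and the labels $x_i$ in the class are independent with means $b_i^{(r)}$.

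By Hoeffding's inequality, the sum of $x_i-b_i^{(r)}$ over the members with a given color has norm at most $\eta t/(2Q)$, except with probability $e^{-\Omega(t)}$. For small $c$ we may take a union bound over classes, colors and colorings. Summing over classes gives $\operatorname{dist}(tG_a,S)\le\eta t$. $\square$

**Lemma 5.4** *Fix $\theta_0>0$. Given a bounded number of outputs $(b_i)_{i\le t_0}$ in $\mathcal X$, determined by time $T_0$, we can choose one in time $O(n)$ whose mean squared error on $[t_0]^2$ is within $o(1)$ of the best, with probability $1-o(1)$.*

**Proof** Expand the squared error. One term is common to all outputs, and one is computable from $\sum_i b_ib_i^T$. It remains to estimate
$$t_0^{-2}\sum_{v,v'\le t_0}\sum_z(b_v^TA_zb_{v'})(x_v^TA_zx_{v'}). \tag{5.1}$$

Since $B\Sigma$ is invertible, the Cayley–Hamilton theorem gives $I=\sum_{l=1}^kc_l(B\Sigma)^l$. Consider a path from $v$ to $v'$ with $2l$ interior vertices in $(T_0,n]$ and successive ratings $z_0,\dots,z_{2l}$. Averaging over its fresh interior labels,
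$$\Pr[z_1=\bar z_0,\ \dots,\ z_{2l-1}=\bar z_{2l-2},\ z_{2l}=z]=x_v^T(B\Sigma)^lA_zx_{v'} .$$

Such paths, with both ends in $[t_0]$, occur with positive probability in the tree. Indeed, take a chain of older children that stays in the window until its last step, and a second older child of the root in $[t_0]$. By Theorem 2.1, with probability $1-o(1)$ we can greedily find $\Omega(n)$ of them with disjoint interiors of bounded degree.

Choose the paths without looking at the identities of their ends. The ends are then urn draws. Keep each with probability $(m+\delta)/(d_{T_0}(v)+\delta)$. As in Lemma 5.2, averages over paths with both ends kept consistently estimate (5.1) with $x_v^T(B\Sigma)^lA_zx_{v'}$ as the second factor. Combine these estimates with the coefficients $c_l$. $\square$

**Proof of Theorem 3.1** Let $\lambda$ be the smallest positive eigenvalue of either $W$ or $\Sigma$. Use cells of diameter at most $\lambda/(4R)$, with representatives $c_a$. Write $s_\rho$ for the $\rho$-th singular value.

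*A successful stage restores a fixed margin.* Suppose an output satisfies Lemma 5.2(b) with accuracy $\lambda/2$, and let $G$ be the profile of its coloring. For every unit $y\in S$,
$$\sum_a\langle y,G_a\rangle\langle y,c_a\rangle\ge\frac1t\sum_i\langle y,x_i\rangle\langle y,b_i\rangle-\frac\lambda4\ge\frac\lambda4 .$$
So $s_\rho(G)\ge\gamma_1:=\lambda/(4R\sqrt{|\mathcal E|})$. By Lemma 5.2(a), for large $t$ the candidate selected in the next stage has
$$s_\rho(G)\ge\gamma:=\gamma_1\sqrt{\lambda_{\min}(B)/(2\lambda_{\max}(B))}. \tag{5.2}$$

*Choice of constants.* We choose them in the following order.

1. Let $\mathcal K$ consist of all $\sigma\in\mathcal P$ with rows in $S$ and $s_\rho(\sigma)\ge\gamma$. It is compact, and the rows of each member span $S$.
2. Fix a small $\theta_0\le1/3$. Apply Lemma 5.2 to $\mathcal K$ with $\theta=1/3$ and accuracy $\lambda/2$ to get the middle list. Apply it with $\theta=\theta_0$ and accuracy $\theta_0$ to get the last list.
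3. By compactness, there is $\eta>0$ such that any $G\in\mathcal P$ satisfying (5.2), with rows within $\eta$ of $S$, lies in both resulting neighborhoods. Take $c$ from Lemma 5.3.
4. Choose $\theta_1\le1/3$ with $\theta_1\log|\mathcal E|<c/2$.
5. Let $\sigma^0$ have rows $\mathsf E[x\mathbf 1_{x\in\text{cell }a}]$. The margin calculation with $b=x$ shows that it has rank $k$. Apply Lemma 5.2 to $\{\sigma^0\}$ with $\theta=\theta_1$ and accuracy $\lambda/2$ to get the first list.
6. Take $t_{\min}$ large.

*Induction over stages.* For each fixed seed, the colorings produced at a stage $j\ge1$ are functions of the data up to time $2t_j$ and of the coins. Over all seeds there are at most $e^{ct_j}$ of them, so Lemma 5.3 applies to all at once.

Follow the run whose seed records the true cells of the labels. Its seed profile lies in the neighborhood of $\sigma^0$, except with probability $e^{-\Omega(t_J)}$. So the first stage satisfies Lemma 5.2(b).

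Whenever a stage does so, the next selected candidate satisfies (5.2). Its rows are within $\eta$ of $S$, so it lies in the required neighborhood. Lemma 5.2, applied to each of the boundedly many candidates, shows that the next stage succeeds too. The total failure probability is
$$O\Big(\sum_jt_j^{-1/2}\Big)=O(t_{\min}^{-1/2}).$$

*The final error.* For an output of the last stage, let $\hat\Sigma$, $H$ and $H'$ be the averages of $x_ix_i^T$, $x_ib_i^T$ and $b_ib_i^T$ over $[t_0]$. Its mean squared error on $[t_0]^2$ is
$$\sum_z\operatorname{tr}\big(A_z\hat\Sigma A_z^T\hat\Sigma-2A_zHA_z^TH^T+A_zH'A_z^TH'\big).$$
For the successful output this is $\mathcal R(W')+O(\theta_0)+o(1)$, and $\mathcal R(W')\le\mathcal R(W)$. Lemma 5.4 selects an output that is as good up to $o(1)$. The vertices after $t_0$ contribute $O(\theta_0)$.

Errors are bounded, so the risk is at most
$$\mathcal R(W)+O(\theta_0)+O(t_{\min}^{-1/2})+o(1).$$
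The constant in $O(\theta_0)$ depends only on the model. Choosing $\theta_0$ and then $t_{\min}$ makes the risk at most $\mathcal R(W)+\varepsilon+o(1)$. With Lemma 2.2, this proves that the Bayes risk converges. Finally, the excess over the Bayes risk equals the mean squared distance from the posterior mean. $\square$

## 6 Comparison with Static Power-Law Graphs

Let the vertices have independent uniform types $h_i\in\mathbb F_2^\ell$. An edge $ij$ reveals a uniform nonzero *query* $g\in\mathbb F_2^\ell$ and the bit $\langle g,h_i+h_j\rangle$, flipped with probability $1/10$. This model satisfies A1 with $k=2^\ell$.

For $\beta>3$, consider the Chung-Lu-Vu graph [4] with i.i.d. weights satisfying $\Pr[w_i>y]=y^{1-\beta}$ for $y\ge1$. Its edge probabilities are $\min(1,\xi w_iw_j/n)$, where $\xi=2m/(\mathsf Ew)^2$. It has the same exponent and limiting mean degree as preferential attachment with $\delta=(\beta-3)m$.

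**Theorem 6.1** *For each $\beta>3$ there are $c,\zeta>0$ such that the following holds for fixed $\ell,m$ with $2000\ell\le m\le c2^\ell$, as $n\to\infty$.*

*(a) On the preferential attachment graph, a linear-time algorithm recovers an expected fraction at least $0.9$ of the sums $h_i+h_j$. On the static graph, exhaustive search does so.*

*(b) On the static graph, with probability $1-o(1)$ over the graph, the queries and a uniform pair $i,j$, every set of at most $n^\zeta$ observed bits is conditionally independent of $h_i+h_j$. Thus no polynomial of degree at most $n^\zeta$ in the bits, with coefficients depending on the graph and queries, is correlated with any function of that sum.*

**Proof** (a) Fix the true types and another assignment that gets at least one percent of the sums wrong. In either graph, the number $X$ of edges with a wrong sum dominates a sum of independent indicators with mean at least $mn/400$. For preferential attachment, count only the uniform choices in the copying description.

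On each such edge, the two assignments predict different bits with probability at least $1/2$. Markov's inequality, applied to $3$ raised to the difference in their numbers of correct bits, shows that the wrong assignment fits at least as well with probability at most $\mathsf E\,0.8^X\le e^{-mn/2000}$. By a union bound over $2^{\ell n}$ assignments, the best fit recovers 99% of the sums with probability $1-o(1)$.

The rating laws of any two distinct sums are at the same Euclidean distance $d$. So the Bayes risk is at most $0.01d^2+o(1)$. Apply Theorem 3.1 with $\varepsilon=0.01d^2$ and round to the nearest law. The expected fraction of errors is at most $0.08+o(1)$.

(b) If a set of bits depends on $h_i+h_j$, some of their linear forms sum to $\langle g_0,h_i+h_j\rangle$ with $g_0\ne0$. Add a virtual edge $ij$ with query $g_0$. The queries then sum to zero at every vertex. The component of the virtual edge has minimum degree at least two. Suppose it has $v\le n^\zeta+1$ vertices and $v+s$ edges, where $s\ge0$.

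Take a spanning tree containing the virtual edge. It has at most $2(s+1)$ leaves. Specifying its paths, the remaining edges and the vertex $j$ gives at most $v^{7(s+1)}$ shapes. The queries off the tree determine those on it, so the zero-sum condition has probability at most $(2^\ell-1)^{-(v-2)}$.

Since $\beta>3$, with probability $1-o(1)$ we have $\sum_u w_u^2\le Cn$ and $w_{\max}^2\le n^{1-\zeta'}$, where $C,\zeta'>0$ depend only on $\beta$. The degrees in a shape exceed two by a total of $2s$. Given the weights, the expected number of such components is therefore at most
$$\sum_{v\le n^\zeta+1}\ \sum_{s\ge0}\Big(\frac{C\xi}{2^\ell-1}\Big)^{v-2}\Big(\frac{v^7\xi w_{\max}^2}{n}\Big)^{s+1}.$$
This is $o(1)$ when $c$ is small and $7\zeta<\zeta'$. $\square$
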